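# How many quantum scores determine a state?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum score matching, introduced by Dong and Leng, fits a density operator by matching its symmetric logarithmic derivatives along a frame of Hermitian generators. The $2n$ single-qubit generators are known to identify local Gibbs states at high temperature. We ask how many generators identify every full-rank $n$-qubit state. For Pauli frames the answer is $2^n$, up to a polynomial factor in $n$, and every other frame also needs exponential size. Below these sizes, some state close to the maximally mixed state has exactly the same scores as states arbitrarily close to a pure state. The construction combines quantum error correction with state exclusion.

The obstruction also appears in local models. Distinct 8-local Hamiltonians on a chain have identical single-qubit scores at every inverse temperature $\beta\ge1.1$. Adding the Hamiltonian terms to the frame restores identifiability at all temperatures. On lattices, the resulting objective is equivalent to the squared parameter error at every fixed temperature, with constants independent of the system size.

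## 1 Introduction

Classical score matching [1] rests on an elementary fact: a smooth positive density on $\mathbb R^n$ is determined by the $n$ partial derivatives of its logarithm. A model that matches these scores has therefore learned the distribution, and its partition function was never computed.

Dong and Leng [2] recently carried the method to density operators. They replace partial derivatives by commutators $\partial_a=-i[A_a,\cdot]$ with a *frame* of Hermitian generators, and define the symmetric score by $\partial_a\rho=\frac12(\rho S_a+S_a\rho)$. The squared score discrepancy can then be minimized using copies of the unknown state. Does the elementary fact survive, and if so, how many quantum scores does it take to determine a state?

The natural guess is that any frame generating the matrix algebra will do. This holds for the one-sided logarithmic derivatives [2, 3], but those involve imaginary-time evolution, whose norm can be very large. The symmetric score, for which [2] gives efficient gradient circuits at every temperature, is different. Its identifiability is governed by a filtered copy of the frame, and the filter does not preserve products. Dong and Leng control the filter perturbatively for local Hamiltonians at high temperature. They note that in general an informationally complete frame, with $4^n-1$ generators, may be required.

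Other known results do not settle the question. For one generator, the convex-roof formula for the quantum Fisher information [4, 5] shows that scores are shared by many states, but it gives no common decomposition for several generators. Local Hamiltonians can be learned at any fixed temperature by other tests of thermal equilibrium [6–9]. Those guarantees do not concern the symmetric score-matching objective.

In this paper we find the size of the smallest identifying Pauli frame up to a polynomial factor. We then show that the single-qubit frame fails for local Gibbs states, and give a linear-size frame that works for them at every temperature.

### 1.1 Summary of main theoretical results

Call a frame *universal* if no two full-rank states have the same symmetric scores along it.

**Theorem 1 (Size of universal frames, informal).** *The smallest universal frame of $n$-qubit Pauli strings has size between $\Omega(2^n/n)$ and $O(n^62^n)$. The smallest universal frame of arbitrary Hermitian generators has size between $\Omega(2^{n/4})$ and $2^{n-1}+2$.*

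The formal results are Corollary 6 and Theorems 10 and 11. For a frame of size $N$ below the stated lower bounds, we construct a state $\sigma$ within trace distance $O(N2^{-n})$ of the maximally mixed state, and a pure state $\psi$, such that all the states
$$(1-t)\sigma+t|\psi\rangle\langle\psi|,\qquad 0\le t<1,\tag{1}$$
have the same scores. The exponential lower bound extends to all the $\lambda$-scores of [2] with $0<\lambda<1$, even when finitely many of them are matched together. Thus only the two one-sided orderings admit small universal frames.

Next, consider Gibbs states $\rho(\theta)\propto e^{-\beta H(\theta)}$, where $H(\theta)=\sum_{j=1}^m\theta_jP_j$ and $\theta\in[-1,1]^m$. The $P_j$ are distinct nonidentity Pauli strings of weight at most $k$, each overlapping at most $D$ others. For the target $\sigma=\rho(\theta^*)$, the objective of [2] is
$$J_Q(\theta)=\frac12\sum_a\operatorname{Tr}\big(\sigma\,(S_a(\theta)-S_a(\theta^*))^2\big).$$
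Dong and Leng prove that the frame $\{X_x,Z_x\}_{x=1}^n$ identifies the target for $\beta<1/\operatorname{poly}(k,D)$. A restriction of this form is necessary.

**Theorem 2 (Failure of the single-qubit frame, informal).** *For each $k\ge8$ there is a $k$-local model on a chain, with $D=4^k-2$, for which $J_Q$ can have a continuum of global minimizers at every $\beta$ above a threshold of order $D^{-1/2}\log D$. For $k=8$ this happens at every $\beta\ge1.1$.*

The formal result is Theorem 12. The remedy is to let the frame depend on the known interaction terms.

**Theorem 3 (Identifiability at every temperature, informal).** *The frame $\{X_x,Z_x\}_{x=1}^n\cup\{P_j\}_{j=1}^m$ identifies every $\rho(\theta^*)$ among all full-rank states, at every temperature. For finite-range lattice models and every fixed $\beta>0$,*
$$c\,\|\theta-\theta^*\|_2^2\le J_Q(\theta)\le C\,\|\theta-\theta^*\|_2^2$$
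*on the whole parameter cube, with $c,C>0$ independent of the system size.*

The formal results are Proposition 13 and Theorem 14. This frame has at most $m+2n$ Pauli strings, so the gradient circuits of [2] apply to it unchanged.

**Relation to earlier techniques.** Lemma 4(i) is the commutant computation of [2], read in both directions. Lemma 7 is a subspace version of the three-state exclusion criterion of Caves, Fuchs and Schack [10], proved with the Gram-matrix decomposition of Johnston, Russo and Sikora [11]. The proof of Theorem 14 uses standard quasi-locality estimates [12]. It also uses Gaussian time smoothing and a Fourier decomposition in two Hamiltonians, both of which appear in the identifiability argument of Chen, Anshu and Nguyen [7].

## 2 Quantum scores and universal frames

### 2.1 The commutant criterion

Let $d=2^n$ and let $A_1,\dots,A_N$ be a frame, with $N\ge1$. States have full rank unless we call them pure. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms.

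For $\lambda\in[0,1]$, the $\lambda$-score of $\rho$ along $A$ is the unique solution $S$ of
$$-i[A,\rho]=(1-\lambda)\rho S+\lambda S\rho .\tag{2}$$
When $\lambda$ is omitted it equals $1/2$. A frame *identifies* $\sigma$ if no other state has the same scores as $\sigma$.

For a positive definite $\sigma=\sum_ip_i\Pi_i$, define
$$\kappa_\lambda(x,y)=\frac{\sqrt{xy}}{(1-\lambda)x+\lambda y},\qquad K^\sigma_\lambda(A)=\sum_{i,j}\kappa_\lambda(p_i,p_j)\,\Pi_iA\Pi_j .$$
The linear map $K_\lambda^\sigma$ is invertible, is unchanged by rescaling $\sigma$, and fixes every operator commuting with $\sigma$. For Hermitian $A$ we have $K^\sigma_\lambda(A)^\dagger=K^\sigma_{1-\lambda}(A)$.

**Lemma 4.** *Let $T=\sigma^{-1/2}\rho\sigma^{-1/2}$.*

*(i) The states $\rho$ and $\sigma$ have the same $\lambda$-score along $A$ if and only if $[T,K_\lambda^\sigma(A)]=0$.*

*(ii) If this holds and $[T,\sigma]=0$, then $[T,A]=0$.*

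*Proof.* Equation (2) rearranges to $(A-i\lambda S)\rho=\rho(A+i(1-\lambda)S)$. Let $S$ be the score of $\sigma$ and put $K=K^\sigma_\lambda(A)$. In an eigenbasis of $\sigma$,
$$S_{ij}=\frac{i(p_i-p_j)}{(1-\lambda)p_i+\lambda p_j}A_{ij}.$$
Hence $A-i\lambda S=\sigma^{1/2}K\sigma^{-1/2}$ and $A+i(1-\lambda)S=\sigma^{-1/2}K\sigma^{1/2}$. So $S$ is also the score of $\rho$ exactly when $KT=TK$.

If $[T,\sigma]=0$, then $K_\lambda^\sigma([T,A])=[T,K]=0$, which gives (ii). ∎

**Remark.** The total quantum Fisher information $F(\rho)=\sum_a\operatorname{Tr}(\rho S_a^2)$ is the maximum of $\sum_a\operatorname{Tr}(2L_a\partial_a\rho-\rho L_a^2)$ over Hermitian $L_a$, attained only at the scores. So $F$ is affine on a segment exactly when the endpoints share their scores. Theorem 1 therefore also bounds the number of generators needed to make $F$ strictly convex.

### 2.2 Separating pure states suffices

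**Theorem 5.** *If distinct pure states never have the same expectation values on $A_1,\dots,A_N$, then the frame is universal.*

*Proof.* Suppose $\rho$ and $\sigma$ have the same scores, and let $T$ be as in Lemma 4. Take an eigenvector $e$ of $\sigma$ with eigenvalue $p$, and put $y=\kappa(\sigma,p)Te$.

For $A\in\{I,A_1,\dots,A_N\}$ we have $K^\sigma(A)e=\kappa(\sigma,p)Ae$. Hence
$$\langle y,Ae\rangle=\langle e,TK^\sigma(A)e\rangle .$$
This number is real, because $T$ and $K^\sigma(A)$ are commuting Hermitian operators. The vectors $e+iy$ and $e-iy$ therefore have equal norms and equal expectation values on the frame. By hypothesis they are parallel, so $y\in\mathbb Ce$. Since $\kappa(\sigma,p)$ is invertible and fixes $e$, we get $Te\in\mathbb Ce$.

Thus $[T,\sigma]=0$, and Lemma 4(ii) shows that $T$ commutes with the frame. If $T$ had unit eigenvectors $e_1,e_2$ with different eigenvalues, then $e_1\pm e_2$ would have equal expectation values on the frame. So $T$ is scalar and $\rho=\sigma$. ∎

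**Corollary 6 (Upper bounds).** *There is a universal Pauli frame of size $O(n^62^n)$. Moreover, Lebesgue-almost every frame of $N\ge2^{n-1}+2$ Hermitian matrices is universal.*

*Proof.* Liu's restricted isometry theorem [13, Theorem 2.1] gives $O(d\log^6d)$ Pauli strings such that no nonzero matrix of rank at most two is trace-orthogonal to all of them. Theorem 5 applies to this frame.

For the second claim, a frame that is not universal admits a state $\sigma$ and a projector $P$, of some rank $0<s<d$, with $[P,K^\sigma(A_a)]=0$ for all $a$. Indeed, take a spectral projector of $T$. The pairs $(\sigma,P)$ form a manifold of dimension $d^2-1+2s(d-s)$. For each pair, every $A_a$ must satisfy $2s(d-s)$ independent real linear equations, which depend smoothly on the pair. Since
$$(N-1)\,2s(d-s)\ge(d+2)(d-1)>d^2-1,$$
the solutions form a manifold of dimension less than $Nd^2$. Its projection to the space of frames has measure zero. ∎

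## 3 Hiding a state from its scores

Fix a nonempty finite set $\Lambda\subset(0,1)$ that is closed under $\lambda\mapsto1-\lambda$, and put $q=|\Lambda|$. The main case is $\Lambda=\{1/2\}$.

Call $v\ne0$ a *hidden vector* of $\sigma$ if it is an eigenvector of $K^\sigma_\lambda(A_a)$ for all $a$ and all $\lambda\in\Lambda$. This family of operators is closed under adjoints, so it commutes with $vv^\dagger$. By Lemma 4, all the states (1) with $\psi\propto\sigma^{1/2}v$ then have the same $\lambda$-scores, for every $\lambda\in\Lambda$.

### 3.1 Hidden vectors from state exclusion

Call subspaces $F_1,F_2,F_3$ *separated* if $|\langle f,f'\rangle|\le1/2$ whenever $f\in F_i$ and $f'\in F_j$ are unit vectors with $i\ne j$.

**Lemma 7 (Exclusion).** *Let $F_1,F_2,F_3\subset\mathcal H$ be separated, each of dimension at most $s$, and suppose $\dim\mathcal H\ge6s$. Then there is an orthogonal decomposition $\mathcal H=E_1\oplus E_2\oplus E_3$ with $E_i\perp F_i$ and $\dim E_1=\dim E_3=2s$.*

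*Proof.* Let $V_i$ be an isometry onto $F_i$ and put $V=[V_1\ V_2\ V_3]$. For $\{i,j,l\}=\{1,2,3\}$, let $G_i$ be the block matrix that vanishes in block row and column $i$, and on the remaining blocks equals
$$\begin{pmatrix}I/2&V_j^\dagger V_l\\V_l^\dagger V_j&I/2\end{pmatrix}.$$
Separation gives $G_i\succeq0$. Also $\operatorname{rank}G_i\le2s$ and $V^\dagger V=G_1+G_2+G_3$.

Choose any orthogonal decomposition $\mathcal H=E_1'\oplus E_2'\oplus E_3'$ with $\dim E'_1=\dim E'_3=2s$. Choose maps $L_i$ into $E_i'$ with $L_i^\dagger L_i=G_i$. Then $L=L_1+L_2+L_3$ satisfies $L^\dagger L=V^\dagger V$, so $V=UL$ for a unitary $U$.

Put $E_i=UE_i'$. Since $L_i$ vanishes on the $i$th block, $F_i\perp E_i$. ∎

We use the three outcomes of this exclusion measurement as energy levels.

**Proposition 8.** *Let $\mathcal C\subset\mathbb C^d$ have projector $\Pi$, with $d\ge\dim\mathcal C+6qN$. Fix $\sigma_0\succ0$ on $\mathcal C$, a nonzero $v\in\mathcal C$, and $x_1,x_2,x_3>0$. Define*
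$$W_i=\operatorname{span}\{\kappa_\lambda(x_i,\sigma_0)v:\lambda\in\Lambda\},\qquad F_i=\sum_a(I-\Pi)A_aW_i .$$
*Suppose that*

*(a) $v$ is an eigenvector of $K_\lambda^{\sigma_0}(\Pi A_a\Pi)$ for all $a$ and all $\lambda\in\Lambda$;*

*(b) $F_1,F_2,F_3$ are separated.*

*Then $v$ is a hidden vector of an operator*
$$\widetilde\sigma=\sigma_0\oplus x_1I_{E_1}\oplus x_2I_{E_2}\oplus x_3I_{E_3},\qquad\dim E_1=\dim E_3=2qN .$$

*Proof.* Apply Lemma 7 in $\mathcal C^\perp$ with $s=qN$. The component of $K^{\widetilde\sigma}_\lambda(A_a)v$ in $\mathcal C$ is $K_\lambda^{\sigma_0}(\Pi A_a\Pi)v$, a multiple of $v$. Its component in $E_i$ is $\Pi_{E_i}A_a\,\kappa_\lambda(x_i,\sigma_0)v$, which vanishes because $E_i\perp F_i$. ∎

Outside a subspace of dimension $\dim\mathcal C+4qN$, the operator $\widetilde\sigma$ equals $x_2I$. In our applications $\dim\mathcal C$, the spectrum of $\sigma_0$ and the $x_i$ depend only on $\Lambda$. The normalized state then satisfies
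$$\|\sigma-I/d\|_1\le C_\Lambda N/d.\tag{3}$$

### 3.2 Error-correcting codes give hidden vectors

A subspace $\mathcal C$ is a *code* for the frame if all the operators $\Pi A_a\Pi$ and $\Pi A_aA_b\Pi$ are multiples of $\Pi$. These are the Knill–Laflamme conditions.

**Proposition 9.** *If the frame has a code of dimension $3q$ and $d\ge3q+6qN$, then some state satisfying (3) has a hidden vector. For $\Lambda=\{1/2\}$, the operator $\widetilde\sigma$ can be chosen with eigenvalues $64^{-1},1,64$, the first and last each having multiplicity $2N+1$.*

*Proof.* Condition (a) holds for every $\sigma_0$ and $v$, because each $\Pi A_a\Pi$ is scalar.

Put $B_a=(I-\Pi)A_a\Pi$. The code conditions give $B_a^\dagger B_b=\langle\xi_a,\xi_b\rangle\Pi$ for some vectors $\xi_a$. So $B_aw\mapsto\xi_a\otimes w$ extends to an isometry, which takes $F_i$ to $\operatorname{span}\{\xi_a\}\otimes W_i$. For (b) it therefore suffices to make the $W_i$ separated.

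For $\Lambda=\{1/2\}$, take $(x_1,x_2,x_3)=(64^{-1},1,64)$, $\sigma_0=\operatorname{diag}(x_1,x_2,x_3)$ and $v=(1,1,1)$. The $W_i$ are spanned by
$$(1,s,s'),\qquad(s,1,s),\qquad(s',s,1),\qquad\text{where } s=\tfrac{16}{65},\quad s'=\tfrac{128}{4097}.$$
These vectors have norm at least one. Their inner products are $2s+ss'=\frac{133152}{266305}<\frac12$ and $2s'+s^2<\frac12$.

For general $\Lambda$, index an orthonormal basis of $\mathcal C$ as $e_{i,l}$, with $i\le3$ and $l\le q$. Take $x_i=R^i$, $\sigma_0e_{i,l}=lR^ie_{i,l}$ and $v=\sum e_{i,l}$. As $R\to\infty$,
$$\kappa_\lambda(x_i,\sigma_0)v\longrightarrow\sum_{l=1}^q\frac{\sqrt l}{1-\lambda+\lambda l}\,e_{i,l}.$$
The $q\times q$ coefficient matrix is a rescaled Cauchy matrix, so it is invertible. Hence $W_i$ converges to $\operatorname{span}\{e_{i,l}\}_l$. These limits are mutually orthogonal, so the $W_i$ are separated for some $R$ depending only on $\Lambda$. ∎

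**Theorem 10 (Arbitrary frames).** *If $3q(N+1)^4\le2^n$, then for every frame of size $N$ some state satisfying (3) has a hidden vector.*

*Proof.* We use the code existence theorem of Knill, Laflamme and Viola [14], in the form given by Li and Poon [15]. It implies that any $L$ Hermitian matrices of size $d\ge r(L+1)^2$ compress to scalars on a common $r$-dimensional subspace.

The span of the $A_a$ and the $A_aA_b$ has a Hermitian basis with $L\le N+N^2$ elements. So a code of dimension $3q$ exists. The hypothesis also gives $d\ge3q+6qN$, and Proposition 9 applies. ∎

### 3.3 A near-optimal bound for Pauli frames

An exact code imposes about $N^2$ conditions. Proposition 8 needs only $O(N)$ exact conditions, since separation is an inequality. For Pauli frames we can meet the exact conditions by linear constraints and obtain separation from randomness.

**Theorem 11 (Pauli frames).** *Let $\Lambda=\{1/2\}$. There is an absolute constant $c>0$ such that, for every frame of $N$ Pauli strings with $N+1\le c\,2^n/n$, some state satisfying (3) has a hidden vector.*

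The proof is in Appendix A. Together with Corollary 6 and Theorem 10, it proves Theorem 1. For example, for large $n$ even the frame of all Pauli strings of weight at most $0.18n$ is not universal.

## 4 Hamiltonian learning beyond high temperature

### 4.1 The single-qubit frame fails at constant temperature

**Theorem 12.** *Let $k\ge8$ divide $n$, and cut a chain of $n$ qubits into blocks of length $k$. Let the $P_j$ be all nonidentity Pauli strings supported in a single block, so that $D=4^k-2$. Use the frame $\{X_x,Z_x\}_{x=1}^n$. For every*
$$\beta>\beta_k:=(8k+2)\,2^{-k}\ln64$$
*there is a target $\theta^*\in(-1,1)^m$ such that $J_Q$ vanishes on an $(n/k)$-parameter family of distinct Gibbs states in the model. In particular, $\beta_8<1.1$ and $\beta_k=O(D^{-1/2}\log D)$.*

*Proof.* The $[[8,3,3]]$ code [16] is an eight-dimensional subspace of eight qubits on which every operator of weight at most two compresses to a scalar. Take a three-dimensional subspace of it and append $k-8$ qubits in the state $|0\rangle$. This is a code for the $2k$ generators in one block, and $2^k\ge3+12k$.

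Proposition 9 gives an operator $\widetilde\sigma$ on the block with a hidden vector and with $\|\log\widetilde\sigma\|_1=(8k+2)\ln64$. Its normalization is a Gibbs state at inverse temperature $\beta$, with coefficients
$$\theta_P^*=-\beta^{-1}2^{-k}\operatorname{Tr}(P\log\widetilde\sigma),\qquad|\theta_P^*|\le\beta_k/\beta<1 .$$

Let $\sigma_t$ be the block states (1). By continuity, their coefficients remain in $(-1,1)$ for $0\le t\le t_0$, where $t_0>0$ does not depend on $n$. For a generator inside one block, the score of a product state is the score of that block tensored with the identity. Thus all the states $\sigma_{t_1}\otimes\cdots\otimes\sigma_{t_{n/k}}$ with $0\le t_b\le t_0$ belong to the model and have the same scores. ∎

### 4.2 Adding the Hamiltonian terms suffices at every temperature

**Proposition 13.** *Let $\sigma\propto e^{-\beta H}$. Suppose that $H$ lies in the linear span of the frame, and that only scalars commute with the frame. Then the frame identifies $\sigma$.*

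*Proof.* Let $\rho$ have the same scores as $\sigma$, and let $T$ be as in Lemma 4. By linearity, $T$ commutes with $K^\sigma(H)=H$, hence with $\sigma$. By Lemma 4(ii) it commutes with the frame, so it is scalar. ∎

This argument uses the extensive operator $H$, so it gives no stability bound uniform in $n$. On lattices it can be localized.

**Theorem 14 (Uniform quadratic growth).** *Let the qubits occupy a finite subset of $\mathbb Z^\nu$, and let every $P_j$ have support of diameter at most $\ell$. Use the frame $\{X_x,Z_x\}_x\cup\{P_j\}_j$. For every $\beta>0$ there are $c,C>0$, depending only on $\beta,\nu,\ell$, such that*
$$c\,\|\theta-\theta^*\|_2^2\le J_Q(\theta)\le C\,\|\theta-\theta^*\|_2^2\qquad\text{for all }\theta,\theta^*\in[-1,1]^m .$$

The proof is in Appendix B. Matching the scores along the $P_j$ forces $H(\theta)$ and $H(\theta^*)$ to almost commute locally. The nonlinear function defining the score can then be inverted, and the single-qubit scores reveal the coefficients. No decay of correlations is assumed, so the bound also holds at thermal phase transitions.

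## 5 Discussion

A classical density in $n$ variables is determined by $n$ scores. An $n$-qubit state can require about $2^n$ symmetric Pauli scores, while a local Gibbs state requires only $O(n)$ once the frame contains its interaction terms. Theorems 12 and 14 apply to the same chain model, so the added generators cannot be dropped in general.

The counterexamples are special states. If only scalars commute with the frame, the commutant test holds at $I/d$. Since it is a real-analytic rank condition, it holds for almost every state. By continuity, however, the exceptional targets of Theorem 12 rule out a uniform quadratic growth bound even over the remaining targets.

Several questions remain open. For arbitrary Hermitian frames our bounds $\Omega(2^{n/4})$ and $2^{n-1}+2$ do not match. We do not know whether the single-qubit frame can fail for two-body Hamiltonians. Finally, Theorem 14 shows that every near-minimizer of $J_Q$ is close to the target, but it does not exclude other local minima. We make no claim about the convergence or copy complexity of gradient descent at low temperature.

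# Appendices

## A The lower bound for Pauli frames

### A.1 A qutrit construction

Let $(x_1,x_2,x_3)=(R^{-1},1,R)$, $\sigma_0=\operatorname{diag}(x_1,x_2,x_3)$, $v=(1,1,1)$ and $w_i=\kappa(x_i,\sigma_0)v$.

**Lemma 15.** *For some absolute constant $R$, the following hold.*

*(i) $|\langle w_i,w_j\rangle|\le\frac14\|w_i\|\|w_j\|$ for $i\neq j$.*

*(ii) There are $y_1,\dots,y_4\in\mathbb R^3$ with $\sum_jy_jy_j^{\mathsf T}=I$ such that $v$ is an eigenvector of every $K^{\sigma_0}(y_jy_j^{\mathsf T})$.*

*Proof.* The matrix $\mathsf S=[\kappa(x_i,x_j)]$ has rows $w_i$ and tends to $I$ as $R\to\infty$. This gives (i).

The $i$th entry of $K^{\sigma_0}(yy^{\mathsf T})v$ is $y(i)\,(\mathsf Sy)(i)$. At $\mathsf S=I$, the system $y(i)(\mathsf Sy)(i)=1$ is solved by each of the four vectors $s=(1,\pm1,\pm1)$, with invertible Jacobian $2\operatorname{diag}(s)$. For large $R$, the implicit function theorem gives solutions $y_s\to s$.

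Let $\mathcal U$ be the space of real symmetric $X$ with $K^{\sigma_0}(X)v\in\mathbb Rv$. It contains $I$. It has dimension four, because $X\mapsto K^{\sigma_0}(X)v$ is onto $\mathbb R^3$ already on diagonal matrices.

The four matrices $ss^{\mathsf T}$ are linearly independent and sum to $4I$. For large $R$ the matrices $y_sy_s^{\mathsf T}$ therefore form a basis of $\mathcal U$, and $I=\sum_sc_sy_sy_s^{\mathsf T}$ with $c_s\to1/4$. The vectors $\sqrt{c_s}\,y_s$ satisfy (ii). ∎

### A.2 Four vectors with almost orthonormal Pauli images

We may assume that $A_0=I,A_1,\dots,A_N$ are distinct Pauli strings. Put $M=N+1$ and $\epsilon=M/d$.

**Lemma 16.** *If $\epsilon\le c/n$ for a small absolute constant $c$, there are unit vectors $b_1,\dots,b_4$ such that*

*(i) $\langle b_i,A_ab_j\rangle=0$ for $i\ne j$ and $0\le a\le N$;*

*(ii) the Gram matrix of the $4M$ vectors $A_ab_j$ is within $1/8$ of $I$ in operator norm.*

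*Proof.* Write $V(g)=[A_0g\ \cdots\ A_Ng]$. Let $g_1,\dots,g_4$ be independent centered complex Gaussian vectors with covariance $I/d$. Fix a small absolute constant $0<\delta\le1/8$.

*Step 1: approximate orthonormality.* Let $W=[V(g_1)\ \cdots\ V(g_4)]$, so that $\mathbb EW^\dagger W=I$. Put $p=2n$. The trace $\operatorname{Tr}(W^\dagger W-I)^p$ is a sum over labels $(a_t,j_t)_{t\in\mathbb Z_p}$ of products of the centered variables $\langle g_{j_t},A_{a_t}A_{a_{t+1}}g_{j_{t+1}}\rangle$.

By Wick's formula, the expectation of each product is a sum over permutations $\pi$ of $\mathbb Z_p$. Centering removes the permutations with a fixed point. The term of $\pi$ has modulus at most
$$d^{-p}\prod_{\text{cycles }\gamma\text{ of }\pi}\Big|\operatorname{Tr}\prod_{t\in\gamma}A_{a_t}A_{a_{t+1}}\Big| .$$

Suppose $\pi$ has $z$ cycles, and identify Pauli labels with vectors in $\mathbb F_2^{2n}$. The term is at most $d^{z-p}$. It vanishes unless $\sum_{t\in\gamma}(a_t+a_{t+1})=0$ for every cycle $\gamma$.

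The sum of these linear forms over a union of cycles is identically zero only if that union is invariant under $t\mapsto t+1$. Such a union is empty or all of $\mathbb Z_p$. The system therefore has rank $z-1$, and at most $M^{p-z+1}$ sequences $(a_t)$ satisfy it.

There are $4^p$ sequences $(j_t)$. Using $p-z\ge p/2$, $p\epsilon\le1$ and $\sum_\pi p^{z-p}=\prod_{i<p}(1+i/p)\le2^p$, we obtain
$$\mathbb E\operatorname{Tr}(W^\dagger W-I)^p\le4^pM\sum_{\pi\text{ without fixed points}}\epsilon^{p-z}\le M(64p\epsilon)^{p/2}\le(256n\epsilon)^n .$$
By Markov's inequality, $\|W^\dagger W-I\|>\delta$ has probability at most $1/8$ when $c$ is small.

*Step 2: exact orthogonality.* Put $h_1=g_1$. For $j=2,3,4$, let $Q_j$ be the projector onto the range of $Z_j=[V(h_1)\ \cdots\ V(h_{j-1})]$, and put $h_j=g_j-Q_jg_j$. The $h_j$ satisfy the orthogonality relations in (i).

Let $\mathcal G_j$ be the event that all singular values of $Z_j$ lie in $[1/2,2]$. Condition on $g_1,\dots,g_{j-1}$ and assume $\mathcal G_j$. For an orthonormal basis $(f_t)$ of the range of $Q_j$,
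$$V(Q_jg_j)=d^{-1/2}\sum_t\gamma_tV(f_t),$$
where the $\gamma_t$ are independent standard complex Gaussians. We bound the two variance matrices of this series. The first is
$$\sum_tV(f_t)V(f_t)^\dagger=\sum_aA_aQ_jA_a\preceq MI .$$

For the second, take a unit vector $u\in\mathbb C^M$ and put $B=\sum_au_aA_a$. Conjugation by a Pauli string only changes the signs of the coefficients of $B$. Hence
$$\|BA_ah_i\|=\|(A_aBA_a)h_i\|\le\|V(h_i)\|\le2\qquad(i<j).$$
Since $Q_j\preceq4Z_jZ_j^\dagger$, it follows that
$$\sum_t\|V(f_t)u\|^2=\operatorname{Tr}(BQ_jB^\dagger)\le4\sum_{i<j}\sum_a\|BA_ah_i\|^2\le48M .$$

A $d_1\times d_2$ Gaussian matrix series whose two variance matrices have norm at most $\varsigma^2$ exceeds $\delta$ in norm with probability at most $(d_1+d_2)e^{-\delta^2/2\varsigma^2}$ [17, Theorem 1.5]. Complex coefficients are covered by splitting them into real and imaginary parts. Thus, for small $c$,
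$$\mathbb P\big(\mathcal G_j\text{ and }\|V(Q_jg_j)\|>\delta\big)\le2d\,e^{-\delta^2/(96\epsilon)}\le1/8 .$$

*Step 3: conclusion.* With probability at least $1/2$, none of the four bad events occurs. By induction on $j$, the matrix $[V(h_1)\ \cdots\ V(h_j)]$ is then within $3\delta$ of the corresponding columns of $W$. Its singular values lie in $[1-4\delta,1+4\delta]$, which supplies the event $\mathcal G_{j+1}$ for the next step.

In particular, $\|h_j\|\in[1-4\delta,1+4\delta]$. For small enough $\delta$, the vectors $b_j=h_j/\|h_j\|$ satisfy (ii). ∎

### A.3 Proof of Theorem 11

Define $U=\sum_jb_jy_j^{\mathsf T}:\mathbb C^3\to\mathbb C^d$. It is an isometry, and we identify its range $\mathcal C$ with $\mathbb C^3$. By Lemma 16(i),
$$U^\dagger A_aU=\sum_j\langle b_j,A_ab_j\rangle\,y_jy_j^{\mathsf T}.$$
Lemma 15(ii) now gives condition (a) of Proposition 8.

The map $e_a\otimes w\mapsto A_aUw$, for $0\le a\le N$, is the isometry $e_a\otimes w\mapsto\sum_j(y_j^{\mathsf T}w)\,e_a\otimes e_j$ followed by $e_a\otimes e_j\mapsto A_ab_j$. So its Gram matrix is within $1/8$ of $I$. Let $\Gamma$ be its restriction to $a\ge1$. Then $\|\Gamma^\dagger\Gamma-I\|\le1/8$ and $\|U^\dagger\Gamma\|\le1/8$. Hence $\widetilde\Gamma=(I-UU^\dagger)\Gamma$ satisfies
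$$\|\widetilde\Gamma^\dagger\widetilde\Gamma-I\|\le9/64 .$$

We have $F_i=\widetilde\Gamma(\mathbb C^N\otimes w_i)$. By Lemma 15(i), unit vectors in different $F_i$ have inner product of modulus at most
$$\frac{1/4+9/64}{1-9/64}=\frac5{11}<\frac12 .$$
This is condition (b). Finally, $d\ge3+6N$ for small $c$, so Proposition 8 applies. ∎

## B Uniform quadratic growth on lattices

Constants $C$ may change from line to line. They depend only on $\beta,\nu,\ell$, on fixed decay exponents, and on any parameters shown as subscripts.

Put $H=\beta H(\theta)$, $G=\beta H(\theta^*)$, $V=H-G$ and $M=[G,H]=[G,V]$. Write $\mathsf H,\mathsf G,\mathsf V$ for the maps $[H,\cdot]$, $[G,\cdot]$, $[V,\cdot]$. Let $\tau^H_t=e^{it\mathsf H}$ and $\tau^G_t=e^{it\mathsf G}$.

With $f(u)=2\tanh(u/2)$, the formula for $S_{ij}$ in Lemma 4 reads $S_a(\theta)=-if(\mathsf H)A_a$. Thus
$$J_Q(\theta)=\frac12\sum_a\delta_a^2,\qquad\delta_a=\|\mathcal D(A_a)\sigma^{1/2}\|_2,\qquad\mathcal D=f(\mathsf H)-f(\mathsf G).$$

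For a Schwartz function $g$, define $\check g$ by $g(u)=\int\check g(t)e^{itu}dt$, and likewise in two variables. Let $\phi$ be this transform of $f'$. Integrating $f'$ and applying Duhamel's formula gives
$$f(\mathsf H)=\int\phi(t)\frac{\tau^H_t-1}{it}\,dt,\qquad\mathcal D=\int\phi(t)\int_0^1\tau^H_{rt}\,\mathsf V\,\tau^G_{(1-r)t}\,dr\,dt .\tag{4}$$

For a site $o$, define the local error envelope
$$\Delta_o=\max_j|\theta_j-\theta_j^*|\,(1+\operatorname{dist}(o,P_j))^{-\nu},$$
where $\operatorname{dist}(o,P_j)$ is the distance to the support. The triangle inequality and the summability of $(1+|x|)^{-2\nu}$ on $\mathbb Z^\nu$ give
$$\Delta_{o'}\le(1+|o-o'|)^\nu\Delta_o,\qquad\sum_o\Delta_o^2\le C\|\theta-\theta^*\|_2^2 .\tag{5}$$

### B.1 Quasi-locality

Let $\mathbb E_{o,r}$ be the normalized partial trace onto the ball of radius $r$ about $o$, tensored with the identity outside it. Define
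$$|B|_{o,q}=\|B\|+\sup_{r\in\mathbb N_0}(1+r)^q\|B-\mathbb E_{o,r}B\| .$$
Truncating two operators to disjoint balls gives
$$\|[B,B']\|\le C(1+|o-o'|)^{-q}\,|B|_{o,q}\,|B'|_{o',q}.\tag{6}$$

Say that $W=\sum_Qw_QQ$ has *size $w$ at $o$* if the $Q$ are Pauli strings of diameter at most $3\ell$ and $|w_Q|\le w(1+\operatorname{dist}(o,Q))^\nu$. At every site $o$, the operators $H,G$ have size $C$, and $V,M,[G,M]$ have size $C\Delta_o$.

**Lemma 17.** *Let $q'=q+2\nu+2$, let $\tau$ be $\tau^H$ or $\tau^G$, and let $W$ have size $w$ at $o$. Then*
$$|\tau_tB|_{o,q}\le C(1+|t|)^q|B|_{o,q'},\qquad|[W,B]|_{o,q}\le Cw\,|B|_{o,q'}.$$

*Proof.* Write $B=\sum_{r\ge0}B_r$, where $B_0=\mathbb E_{o,0}B$ and $B_r=(\mathbb E_{o,r}-\mathbb E_{o,r-1})B$. Then $\|B_r\|\le C(1+r)^{-q'}|B|_{o,q'}$.

The commutator $[W,B_r]$ is supported within radius $r+3\ell$ and has norm at most $Cw(1+r)^{2\nu}\|B_r\|$. Summing over $r$ proves the second bound.

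For the first, we use the Lieb–Robinson bound [12; 2, Appendix C.1]. For a unitary $U_y$ on a single site $y$, it gives
$$\|[\tau_tB_r,U_y]\|\le C(1+r)^\nu e^{C|t|+r-|y-o|}\|B_r\| .$$
Averaging over single-site unitaries shows that $\|Y-\mathbb E_{o,l}Y\|\le\sum_{|y-o|>l}\sup_{U_y}\|[Y,U_y]\|$ for any $Y$. Hence
$$\|(1-\mathbb E_{o,l})\tau_tB_r\|\le Ce^{-l/3}\|B_r\|\qquad\text{for } l\ge2r+C|t| .$$
For smaller $l$ we use the trivial bound $2\|B_r\|$. Thus $|\tau_tB_r|_{o,q}\le C(1+r+|t|)^q\|B_r\|$, and we sum over $r$. ∎

By (4) and Lemma 17, for each fixed $q$,
$$|\mathcal D(A_a)|_{o,q}\le C\Delta_o\qquad\text{whenever }o\in\operatorname{supp}A_a .\tag{7}$$

### B.2 From the thermal norm to the operator norm

**Lemma 18.** *For any operator $Y$, and any operator $Y_0$ supported on a set of $s$ sites,*
$$\|Y\|\le C_s\|Y\sigma^{1/2}\|_2+4\|Y-Y_0\| .$$

*Proof.* Choose a unit vector $\varphi$ on these sites with $\|Y_0\varphi\|=\|Y_0\|$. Put $B_l=|\varphi\rangle\langle l|\otimes I$, where $l$ runs over the $2^s$ basis states. Define the seminorm
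$$\|Y\|_*^2=\sum_l\|YB_l\sigma^{1/2}\|_2^2 .$$
The operator $\sum_lB_l\sigma B_l^\dagger$ is a density operator whose marginal on the $s$ sites is $|\varphi\rangle\langle\varphi|$. So $\|\cdot\|_*\le\|\cdot\|$ and $\|Y_0\|_*=\|Y_0\|$. It follows that
$$\|Y\|\le\|Y\|_*+2\|Y-Y_0\| .\tag{8}$$

Let $\widetilde B_l$ be the average of $\tau_t^GB_l$ over a centered Gaussian $t$ of variance $\zeta^2$. Then $\|\widetilde B_l-B_l\|\le\zeta\|[G,B_l]\|\le Cs\zeta$. Choose $\zeta$ so that this is at most $2^{-s/2-1}$.

Shifting the Gaussian contour by $i/2$ gives $\|\sigma^{-1/2}\widetilde B_l\sigma^{1/2}\|\le e^{1/(8\zeta^2)}$. Therefore
$$\|Y\|_*\le2^{s/2}e^{1/(8\zeta^2)}\|Y\sigma^{1/2}\|_2+\tfrac12\|Y\| .$$
Substituting this into (8) proves the claim. ∎

### B.3 Proof of Theorem 14

Each site lies in the support of boundedly many generators. The upper bound therefore follows from $\delta_a\le\|\mathcal D(A_a)\|$, (7) and (5).

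For the lower bound, call a family of nonnegative quantities $(F_o)_o$ *controlled* if for every $\eta>0$ there is a constant $C_\eta$ with
$$F_o\le\eta\Delta_o+C_\eta\sum_{a:\ \operatorname{dist}(o,A_a)\le C_\eta}\delta_a\qquad\text{for all }o.$$
Here $C_\eta$ must be uniform in the system size, the terms $P_j$, and $\theta,\theta^*$.

Sums and constant multiples of controlled families are controlled. By (5), so is $\sum_{|o'-o|\le R}F_{o'}$ for each fixed $R$. If in addition $F_o\le C\Delta_o$, then
$$\overline F_o=\sum_{o'}(1+|o-o'|)^{-2\nu-1}F_{o'}$$
is controlled, because the terms with $|o-o'|>R$ contribute at most $C\Delta_o/R$.

Fix a smooth compactly supported function $\chi$ with $\chi(0)=1$. For $\Omega\ge1$, put $\chi_\Omega(u)=\chi(u/\Omega)$. Then $\chi_\Omega(\mathsf G)=\int\check\chi(t)\tau^G_{t/\Omega}\,dt$ and $\int\check\chi=1$. Below, $A$ ranges over $\{X_o,Z_o\}$.

*Step 1: the score differences $y_o=\max_{a:\,o\in\operatorname{supp}A_a}\|\mathcal D(A_a)\|$ are controlled.*

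Apply Lemma 18 with $Y=\mathcal D(A_a)$ and $Y_0=\mathbb E_{o,r}Y$. By (7),
$$\|\mathcal D(A_a)\|\le C_r\delta_a+C\Delta_o/(1+r).$$
Now take $r$ large.

*Step 2: the quantities $z_o=\max_A\|[M,A]\|$ are controlled.*

The derivative of $[\tau_t^GM,A]$ in $t$ has norm $\|[[G,M],\tau^G_{-t}A]\|$. By Lemma 17 this is at most $C\Delta_o(1+|t|)^C$. Hence
$$\|[M-\chi_\Omega(\mathsf G)M,A]\|\le C\Delta_o/\Omega .\tag{9}$$

The function $g(u)=\chi_\Omega(u)\,u/f(u)$ is smooth and compactly supported. Since $M=\mathsf G(H)$ and $f(\mathsf H)H=0$,
$$\chi_\Omega(\mathsf G)M=g(\mathsf G)f(\mathsf G)H=-g(\mathsf G)\mathcal D(H)=-\beta\sum_j\theta_j\,g(\mathsf G)\mathcal D(P_j).$$
Consequently,
$$\|[\chi_\Omega(\mathsf G)M,A]\|\le\beta\sum_j\int|\check g(t)|\,\|[\mathcal D(P_j),\tau^G_{-t}A]\|\,dt .$$

Here we use that the $P_j$ belong to the frame. The terms with $\operatorname{dist}(o,P_j)\le R$ contribute at most $C_\Omega\sum_{|o'-o|\le R}y_{o'}$. For the others we apply (6) with $q=2\nu+1$, followed by (7), Lemma 17 and (5). They contribute at most $C_\Omega\Delta_o/R$. With (9), this gives
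$$z_o\le\Big(\frac C\Omega+\frac{C_\Omega}R\Big)\Delta_o+C_\Omega\sum_{|o'-o|\le R}y_{o'} .$$
Choosing first $\Omega$ and then $R$ large proves the claim. Lemma 17 also gives $z_o\le C\Delta_o$, so $\overline z_o$ is controlled.

*Step 3: the two time evolutions almost commute.*

A Pauli string acting nontrivially at $o'$ anticommutes with $X_{o'}$ or $Z_{o'}$. Pauli coefficients are bounded by the operator norm, so the coefficient of such a string in $M$ has modulus at most $z_{o'}/2$. By (6),
$$\|[M,B]\|\le C\,\overline z_o\,|B|_{o,2\nu+1}\qquad\text{for every }B.$$
Applying Duhamel's formula twice gives
$$[\tau_s^H,\tau_t^G]=\int_0^s\!\!\int_0^t\tau^H_{s-s'}\tau^G_{t-t'}\,[M,\cdot\,]\,\tau^G_{t'}\tau^H_{s'}\,dt'\,ds' .$$
By Lemma 17, $\|[\tau_s^H,\tau_t^G]A\|\le C\overline z_o|s||t|(1+|s|+|t|)^C$. The first formula in (4) now yields
$$\|[f(\mathsf H),\tau_t^G]A\|\le C\,\overline z_o(1+|t|)^C .\tag{10}$$

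*Step 4: the quantities $w_o=\max_A\|[V,A]\|$ are controlled.*

Since $f'>0$, the function
$$h(u,u')=\chi_\Omega(u)\chi_\Omega(u')\,\frac{u-u'}{f(u)-f(u')}$$
extends smoothly across the diagonal and has compact support. We have
$$\chi_\Omega(\mathsf H)\,\mathsf V\,\chi_\Omega(\mathsf G)=\iint\check h(s,t)\,\tau_s^H\,\mathcal D\,\tau_t^G\,ds\,dt .$$
To check this, note that $\mathsf H$ and $\mathsf G$ are self-adjoint for the Hilbert–Schmidt inner product. Multiply on the left by the spectral projector of $\mathsf H$ at $u$, and on the right by that of $\mathsf G$ at $u'$. Both sides become $\chi_\Omega(u)\chi_\Omega(u')(u-u')$ times the product of the projectors.

Since $\mathcal D\tau^G_tA=\tau_t^G\mathcal DA+[f(\mathsf H),\tau_t^G]A$, inequality (10) gives
$$\|\chi_\Omega(\mathsf H)\mathsf V\chi_\Omega(\mathsf G)A\|\le C_\Omega(y_o+\overline z_o).$$
By Lemma 17, both partial derivatives of $\tau_s^H\mathsf V\tau_t^GA$ have norm at most $C\Delta_o(1+|t|)^C$. So $\chi_\Omega(\mathsf H)\mathsf V\chi_\Omega(\mathsf G)A$ is within $C\Delta_o/\Omega$ of $\mathsf VA$. Therefore
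$$w_o\le C\Delta_o/\Omega+C_\Omega(y_o+\overline z_o),$$
and $w_o$ is controlled.

*Step 5: summation.*

For $o\in\operatorname{supp}P_j$, the coefficient bound used in Step 3 gives $2\beta|\theta_j-\theta_j^*|\le w_o$. We square, sum over $j$, and use Step 4 and (5). For every $\eta>0$,
$$\|\theta-\theta^*\|_2^2\le C\sum_ow_o^2\le C\eta^2\|\theta-\theta^*\|_2^2+C_\eta J_Q(\theta),$$
where $C$ does not depend on $\eta$. Choosing $\eta$ with $C\eta^2\le1/2$ completes the proof. ∎
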